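# A Short Proof of the pNML Regret Bound for the Minimum Norm Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-parameterized linear model fits its training set exactly, so its training error says nothing about the reliability of a new prediction. Bibas and Feder measured this reliability by the regret of the predictive normalized maximum likelihood (pNML) learner under a norm constraint. Their main theorem is an upper bound on that regret. We give a short proof of a stronger bound by averaging the optimality conditions and norm constraints of two test labels with opposite residuals. The original statement needs one correction: it has $\|x_\perp\|^2$ under a cube root where its own derivation gives $\|x_\perp\|^4$, and as printed it is false. We prove the corrected statement for all data, and the printed statement on the entire range of $\|x_\perp\|$ in which it is valid.

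## 1 Introduction

When a linear model has more parameters than training samples, many parameter vectors fit the data. The usual choice among them is the *minimum norm* (MN) solution. One would like to know how far to trust its prediction at a given test point, without assuming that the data follow any distribution.

Bibas and Feder (2021) answered this question with the *pNML regret* $\Gamma$ of the set of models whose norm is at most that of the MN solution $\theta^*$. Let $X$ be the training matrix, $x$ the test point, $x_\perp$ its component orthogonal to the training points, and $\sigma^2$ the model variance. Put

$$K_0=1+x^\top X^+X^{+\top}x,\qquad B=\theta^{*\top}X^+X^{+\top}\theta^*.$$

Their main result (Theorem 4 in their paper) has the form

$$\Gamma\le\log\left[K_0\left(1+2\|x_\perp\|^2\right)+3\sqrt[3]{\frac{\|x_\perp\|^{k}B}{\pi\sigma^2}}\right].\tag{1}$$

It is printed with $k=2$, but the last minimization in its derivation evaluates to $k=4$. We call these the *printed* and the *corrected* bound. The printed bound cannot be proved in general, since it fails on an example with one training sample.

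This paper has three contributions.

- **A short proof of a stronger bound.** Theorem 1 proves the corrected bound for all data, with the factor $1+2\|x_\perp\|^2$ removed and the quantity under the root halved. The proof consists of one elementary lemma and Jensen's inequality.
- **A counterexample to the printed bound.** Section 6.1 gives an explicit two-dimensional instance that violates it.
- **The exact range of the printed bound.** Theorem 2 finds the best constant in Theorem 1. It follows that the printed bound holds for all data with a given $\|x_\perp\|$ exactly when $\|x_\perp\|^2\le 7.49\ldots$

The proof of Theorem 1 is complete in Sections 3–5 and uses nothing from Section 6 or the appendices.

## 2 Related work

**The pNML learner.** The pNML (Fogel and Feder, 2018) is a supervised form of normalized maximum likelihood (Shtarkov, 1987; Roos and Rissanen, 2008). Bibas et al. (2019) found that its regret is $\log K_0$ for unconstrained, under-parameterized linear regression. Bibas and Feder (2022) studied a variant with a penalty on the norm.

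**The earlier proof.** The hypothesis set and the form of (1) are due to Bibas and Feder (2021). So is the observation that moving a prediction along $x_\perp$ has a quadratic cost in squared norm. Their argument writes the constrained solution as a ridge estimator whose multiplier depends on the test label. It bounds that multiplier by a Taylor expansion and update formulas for the pseudo-inverse. It then relaxes the constraint, splits the integral over the labels, and optimizes the relaxation. Bibas (2024, Theorem 3.4.3) follows the same route, and we know of no other proof. Our argument uses none of these steps.

**Tools.** Testing least squares optimality against a reference point is the familiar basic inequality (see van de Geer, 2000). Writing a Gaussian integral as an average volume of level sets is standard for the Wills functional (Hadwiger, 1975; Vitale, 1996), which Mourtada (2023) connected to min-max regret. Appendix A borrows the usual proof that proximal maps are nonexpansive (see Moreau, 1965). The step specific to this paper is to treat the two ends of a residual level set together.

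## 3 Notation and preliminaries

Fix a training matrix $X\in\mathbb R^{N\times M}$, labels $Y\in\mathbb R^N$, a test point $x\in\mathbb R^M$, and $\sigma>0$. No assumption on the rank of $X$ is needed.

**The minimum norm solution.** Let $X^+$ be the Moore–Penrose inverse, and define

$$\theta^*=X^+Y,\qquad x_\perp=(I-X^+X)x,\qquad w=X^{+\top}x,\qquad a=X^{+\top}\theta^*.$$

The matrix $X^+X=X^\top X^{+\top}$ is the orthogonal projection onto the row space of $X$, which contains $\theta^*$. Hence

$$x=X^\top w+x_\perp,\qquad \theta^*=X^\top a,\qquad K_0=1+\|w\|^2,\qquad B=\|a\|^2.\tag{2}$$

We abbreviate $\kappa=\|x_\perp\|^4B$.

**The genie.** The hypothesis set is indexed by the ball $\Theta=\{\theta:\|\theta\|\le\|\theta^*\|\}$. For a test label $y$, the genie and its test residual are

$$\hat\theta_y\in\arg\min_{\theta\in\Theta}\left[\|Y-X\theta\|^2+(y-x^\top\theta)^2\right],\qquad r(y)=y-x^\top\hat\theta_y.$$

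Bibas and Feder also write the constraint as an equality. For $M>N$ this gives the same residual (Appendix B).

Since $Y-X\theta^*$ is orthogonal to the range of $X$, we may replace $Y$ by $X\theta^*$ in the objective. The first-order condition for a minimum over the convex set $\Theta$ is then

$$\big\langle X(\hat\theta_y-\theta^*),\,X(\hat\theta_y-\theta)\big\rangle\le r(y)\,x^\top(\hat\theta_y-\theta)\qquad\text{for all }\theta\in\Theta.\tag{3}$$

The fitted vector $(X\hat\theta_y,x^\top\hat\theta_y)$ is the Euclidean projection of $(Y,y)$ onto a fixed compact convex set. Therefore $r$ is well defined and continuous, and $r(y)-y$ is bounded.

**The regret.** With $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2)$, the pNML regret is

$$\Gamma=\log K,\qquad K=\int_{-\infty}^{\infty}\varphi_\sigma\big(r(y)\big)\,dy.\tag{4}$$

## 4 The distance between labels with opposite residuals

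The regret is large when many labels have a small residual. The following lemma limits how far apart such labels can be.

**Lemma 1.** *If $\rho>0$, $r(y_+)=\rho$ and $r(y_-)=-\rho$, then*

$$y_+-y_-\le 2K_0\rho+3\sqrt[3]{2\kappa\rho}.$$

*Proof.* Write the two genies as $\hat\theta_{y_\pm}=\theta^*+m\pm d$, so that $y_+-y_-=2\rho+2x^\top d$. Put

$$T=\sqrt[3]{2\kappa\rho},\qquad S=\frac{\|Xm\|^2+\|Xd\|^2}{\rho}.$$

Taking $\theta=\theta^*$ in (3) gives $\|X(m\pm d)\|^2\le\pm\rho\,x^\top(m\pm d)$. Averaging these two inequalities gives

$$S\le x^\top d.\tag{5}$$

Averaging the two norm constraints gives $\|\theta^*+m\|^2+\|d\|^2\le\|\theta^*\|^2$. By (2), this implies

$$\|d\|^2\le-2a^\top Xm\le2\|a\|\,\|Xm\|.$$

Consequently,

$$(x_\perp^\top d)^4\le4\kappa\|Xm\|^2=T^3\cdot\frac{2\|Xm\|^2}{\rho}.$$

The AM–GM inequality, for four terms and for two terms respectively, yields

$$2x_\perp^\top d\le\frac32T+\frac{\|Xm\|^2}{\rho},\qquad 2w^\top Xd\le\rho\|w\|^2+\frac{\|Xd\|^2}{\rho}.$$

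By (2), their sum is

$$2x^\top d\le\rho\|w\|^2+\frac32T+S.\tag{6}$$

Together, (5) and (6) give $x^\top d\le\rho\|w\|^2+\frac32T$. Thus $y_+-y_-\le2K_0\rho+3T$. ∎

## 5 The pNML regret for over-parameterized linear regression

### 5.1 The upper bound

**Theorem 1.** *For all $X,Y,x$ and $\sigma>0$,*

$$\Gamma\le\log\left[K_0+3\sqrt[3]{\frac{\|x_\perp\|^4B}{2\pi\sigma^2}}\right].$$

*In particular, (1) always holds with $k=4$, and it holds with $k=2$ whenever $\|x_\perp\|^2\le2$.*

*Proof.* For $\rho>0$, let $L(\rho)$ be the Lebesgue measure of $\{y:|r(y)|\le\rho\}$. The function $r$ is continuous and tends to $\pm\infty$ as $y\to\pm\infty$. This set is therefore nonempty and compact, with $r=\rho$ at its largest point and $r=-\rho$ at its smallest. Lemma 1 gives

$$L(\rho)\le2K_0\rho+3\sqrt[3]{2\kappa\rho}.$$

Let $R$ be a Rayleigh variable, with $\Pr(R\ge t)=e^{-t^2/(2\sigma^2)}$ for $t\ge0$. Its mean is $\mu=\sigma\sqrt{\pi/2}$, and $\varphi_\sigma(t)=\Pr(R\ge|t|)/(2\mu)$. Tonelli's theorem and Jensen's inequality give

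$$K=\frac{\mathbb E\,L(R)}{2\mu}\le\frac{2K_0\mu+3\sqrt[3]{2\kappa\mu}}{2\mu}=K_0+3\sqrt[3]{\frac{\kappa}{2\pi\sigma^2}}.\tag{7}$$

Taking logarithms proves the theorem. ∎

### 5.2 Comparison with the original statement

1. **The exponent.** Appendix D of Bibas and Feder (2021) ends by minimizing over a relaxation parameter $\delta$. By AM–GM, with the first term split into two halves, that minimum is
$$\min_{\delta>0}\left[\sqrt{\frac{2\delta\|x_\perp\|^2\|\theta^*\|^2}{\pi\sigma^2}}+\frac{2\|x_\perp\|^2B}{\delta\|\theta^*\|^2}\right]=3\sqrt[3]{\frac{\|x_\perp\|^4B}{\pi\sigma^2}}.$$
Their derivation thus leads to $k=4$, and a factor $\|x_\perp\|^2$ is lost in its final line.

2. **Scaling.** Multiplying $X$ and $x$ by a common nonzero constant leaves $\Gamma$, $K_0$ and $\kappa$ unchanged. Theorem 1 is therefore independent of the common scale of the features, unlike either version of (1).

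3. **Symmetry.** The earlier argument doubles an integral over one side of the MN prediction, but the two sides can differ. For $X=(1\;\,0)$, $Y=1$ and $x=(1,0)^\top$, the prediction is $1$, while $r(2)=1$ and $r(0)=-\frac12$. Lemma 1 requires no symmetry.

## 6 Sharpness

### 6.1 A counterexample to the printed bound

Take $X=(1\;\,0)$, $Y=1$ and $x=(0,b)^\top$ with $b>0$. Then $\Theta$ is the unit disc, $K_0=B=1$ and $\|x_\perp\|=b$. For $|s|<1$, define

$$\lambda_s=(1-s^2)^{-1/2}-1,\qquad g(s)=s\lambda_s,\qquad y_s=bs+\frac{g(s)}{b}.$$

The convex function $(1-\theta_1)^2+(y_s-b\theta_2)^2+\lambda_s\|\theta\|^2$ has zero gradient at $(\sqrt{1-s^2},s)$. This point has norm one and $\lambda_s\ge0$, so it is the genie for $y_s$. Thus $r(y_s)=g(s)/b$. Since $g$ is a smooth increasing bijection from $(-1,1)$ onto $\mathbb R$, substituting $y=y_s$ in (4) gives

$$K=1+b\int_{-1}^{1}\varphi_\sigma\big(g(s)/b\big)\,ds.\tag{8}$$

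Now let $b=10$ and $\sigma=10^{-4}$. For $|s|\le0.1$ we have $|g(s)|<10^{-3}=b\sigma$, so

$$K\ge1+2\varphi_\sigma(\sigma)>4800.$$

The printed bound would give $K\le201+3\sqrt[3]{10^{10}/\pi}<4700$. It therefore fails on this instance.

### 6.2 The exact range of the printed bound

Define

$$c_*=\frac{2^{1/3}}{\sqrt{2\pi}}\int_{-\infty}^{\infty}e^{-z^6/2}\,dz\approx1.047.$$

**Theorem 2.** *For all $X,Y,x$ and $\sigma>0$,*

$$\Gamma\le\log\left[K_0+c_*\sqrt[3]{\frac{\|x_\perp\|^4B}{\sigma^2}}\right],\tag{9}$$

*and $c_*$ cannot be decreased. The printed bound holds for all instances with $\|x_\perp\|=b$ if and only if $b^2\le27/(\pi c_*^3)\approx7.49$.*

*Proof.* Inequality (9) is proved in Appendix A. It implies the printed bound when $b^2\le27/(\pi c_*^3)$, because then $c_*^3b^4\le27b^2/\pi$.

For the remaining claims, fix $b>0$ and substitute $s=(2b\sigma)^{1/3}z$ in (8). Since $g(s)=s^3/2+O(s^5)$, we have $g(s)/(b\sigma)\to z^3$ for each $z$ as $\sigma\to0$. Fatou's lemma gives

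$$\liminf_{\sigma\to0}\,\sigma^{2/3}K\ge c_*b^{4/3}.$$

Hence $c_*$ is optimal. The printed bound would make the left side at most $3(b^2/\pi)^{1/3}$, which is impossible when $b^2>27/(\pi c_*^3)$. ∎

## 7 Conclusion

The regret bound of Bibas and Feder follows, in corrected and stronger form, from comparing two genies with opposite residuals. The same comparison gives the best constant and determines the range of the printed formula. Their interpretation of the bound is preserved: for a fixed training set and variance, the regret is small when the test point lies close to the directions in which the training data have large singular values.

## A The upper bound with the best constant (Theorem 2)

We keep the notation of Lemma 1 and improve (5) by using two other competitors in (3). Decompose $m\pm d=v_\pm+z_\pm$, with $v_\pm$ in the row space of $X$ and $z_\pm\in\ker X$. Put $u_\pm=Xv_\pm$. Then

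$$x^\top v_\pm=w^\top u_\pm,\qquad x^\top z_\pm=x_\perp^\top z_\pm,\qquad u_+-u_-=2Xd,\qquad x_\perp^\top(z_+-z_-)=2x_\perp^\top d.$$

**A curved path to $\theta^*$.** For $0\le t<1$, the point $\theta^*+t^2v_\pm+tz_\pm$ belongs to $\Theta$. Indeed, its squared norm minus $\|\theta^*\|^2$ equals

$$2t^2\theta^{*\top}v_\pm+t^4\|v_\pm\|^2+t^2\|z_\pm\|^2\le t^2\left(\|\hat\theta_{y_\pm}\|^2-\|\theta^*\|^2\right)\le0.$$

Use this point in (3) for the label $y_\pm$, divide by $1-t^2$, and let $t\to1$. This gives

$$\|u_\pm\|^2\le\pm\rho\left(w^\top u_\pm+\tfrac12x_\perp^\top z_\pm\right).$$

Averaging over the two signs, we obtain

$$S\le w^\top Xd+\tfrac12x_\perp^\top d=\tfrac12x^\top d+\tfrac12w^\top Xd.\tag{10}$$

**A reflection of the other genie.** The point $\theta^*+v_\mp-z_\mp$ has the same norm as $\hat\theta_{y_\mp}$, so it belongs to $\Theta$. Using it in (3) for the label $y_\pm$ gives

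$$\begin{aligned}
u_+^\top(u_+-u_-)&\le\rho\,w^\top(u_+-u_-)+\rho\,x_\perp^\top(z_++z_-),\\
-u_-^\top(u_+-u_-)&\le\rho\,w^\top(u_+-u_-)-\rho\,x_\perp^\top(z_++z_-).
\end{aligned}$$

Adding them gives $\|Xd\|^2\le\rho\,w^\top Xd$. By Cauchy–Schwarz, $\|Xd\|\le\rho\|w\|$, and hence

$$w^\top Xd\le\rho\|w\|^2.\tag{11}$$

**Integration.** Substituting (10) and (11) in (6) gives $x^\top d\le\rho\|w\|^2+T$. As in the proof of Theorem 1, it follows that

$$L(\rho)\le2K_0\rho+2\sqrt[3]{2\kappa\rho}.$$

In place of Jensen's inequality we use the exact moment

$$\mathbb E\,R^{1/3}=\int_0^\infty\Pr(R\ge t^3)\,dt=\frac{\sigma^{1/3}}{2}\int_{-\infty}^\infty e^{-z^6/2}\,dz.$$

The first equality in (7) now yields $K\le K_0+c_*(\kappa/\sigma^2)^{1/3}$, which is (9). ∎

## B The equality constraint

Let $M>N$. We show that some minimizer over $\Theta$ lies on the sphere $\|\theta\|=\|\theta^*\|$. Every minimizer over the sphere is then a minimizer over $\Theta$, so both formulations have the same residual.

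Suppose that $\|\hat\theta_y\|<\|\theta^*\|$. The gradient of the objective vanishes at this interior minimizer, so

$$X^\top X(\hat\theta_y-\theta^*)=r(y)\,x.$$

If $x_\perp\ne0$, taking the inner product with $x_\perp$ gives $r(y)=0$, and therefore $\hat\theta_y-\theta^*\in\ker X$. Since $\theta^*$ is orthogonal to $\ker X$, this forces $\|\hat\theta_y\|\ge\|\theta^*\|$, a contradiction.

Thus $x_\perp=0$, and adding a vector of $\ker X$ to $\hat\theta_y$ changes no fitted value. Since $\ker X\ne\{0\}$, a suitable such vector moves $\hat\theta_y$ onto the sphere. ∎
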